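# The Optimal Error Bound for Sound Verification at Any Fan-In

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier is practically sound if its bounds cover every floating-point execution of a network, whichever expression trees the deployment selects. Such verifiers were recently obtained by widening each term of a neuron by a relative error $\Delta$. That construction requires $n\mu<1$, where $n$ is the fan-in and $\mu$ is the machine epsilon, and the optimal $\Delta$ has been known only up to this threshold. *We determine the worst-case error of round-to-nearest summation over all expression trees exactly, for every number of summands and every binary precision $p$.* The best unrestricted bound so far is linear in $n$. The true value obeys a power law $n^{\alpha}$, with an explicit exponent just below $1/(p+1)$. We also show that permitting higher precision in some operations makes the worst case larger. With precisions $p_1<\dots<p_K$, the exponent is asymptotically $\max_j j/p_j$. If only the minimum precision is known, the growth is $\Theta(2^{\sqrt{2n\mu}}/\sqrt{n\mu})$. These bounds remove the fan-in restriction from practically sound verification and show how much widening is unavoidable.

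## 1 Introduction

The verification of a deployed neural network has to account for the order in which each neuron adds its inputs. This order is usually unknown, and it can trigger backdoors that ordinary verifiers miss [2]. Szász, Bánhelyi and Jelasity [1] cover all orders by enclosing a sum $t_1+\dots+t_n$ in the interval

$$t_1[1-\Delta,1+\Delta]+\dots+t_n[1-\Delta,1+\Delta], \tag{1}$$

with Higham's constant $\Delta=n\mu/(1-n\mu)$. They note that this constant is not proven tight, and they list low precision combined with large fan-in as a limitation. For bfloat16 additions, the constant is already undefined at $n=128$.

Here, we ask for the *smallest sound $\Delta$ at every $n$*. This is also a basic question of numerical analysis, because that number is the worst-case backward error of floating-point summation in an arbitrary order.

The answer comes from an amplification effect. Adding half a unit in the last place can advance a partial sum by a whole unit, so the summand counts twice. That summand can itself be an amplified sum, and so on. We prove that this recursive construction is exactly optimal among all trees and all signed inputs.

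Our main contributions are the following.

- We give an exact formula for the optimal $\Delta$ under rounding to nearest, for all $n$ and $p$, together with inputs that attain it.
- We show that $1+\Delta$ lies between $0.42\,n^{\alpha_p}$ and $1.19\,n^{\alpha_p}$, where $1/(p+2)<\alpha_p<1/(p+1)$. We also find the exact exponent for the ties-to-even rule.
- We determine the growth under mixed precision. It is polynomial for a finite list of formats, stretched exponential if only the minimum precision is known, and exponential if the rounding direction is unknown as well.

## 2 Related Work

Floating-point attacks on verifiers were developed in [2–4]. Certificates that account for floating-point execution are given in [1, 5].

The classical analysis of summation [6] gives the constant $(1+u)^{n-1}-1$, where $u=\mu/2$. Rump [7] reduced it to $(n-1)u$ for left-to-right summation. Jeannerod and Rump extended this to every tree [8] and improved it to $(n-1)u/(1+u)$ [9]. To our knowledge, this is the best bound that holds for all trees and all $n$.

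For $k=n-1$ additions, Mascarenhas [10] proved the optimal constant $ku/(1+ku)$ for left-to-right summation with $20ku\le1$. Lange and Rump [11] proved it for every tree when $k\le1/(2u)$. Their theorem is the closest earlier result, and its binary case is the initial segment of our formula. Our construction starts from the extremal sum $1+u+\dots+u$ of [10]. Like [7, 8, 11], we use the fact that the error of an addition is at most the magnitude of either operand.

Hallman and Ipsen [12] give error bounds for a given tree, including mixed precision, and Kao and Wang [13] study the choice of a good tree. Double rounding is a known source of extra error [14]. Additions that change an accumulator only through rounding are discussed in [15]. For mixed precision, we know of no earlier bound for all trees that is subexponential in $n$. Our argument in that case borrows the idea of the mass distribution principle from fractal geometry [16].

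## 3 Background: Formats, Environments, Optimal Widening

**Formats.** Let $\mathbb F_r=\{k2^e: k,e\in\mathbb Z,\ |k|<2^r\}$. The minimum precision is $p\ge2$, and we write

$$M=2^{p-1},\qquad \mu=1/M,\qquad u=\mu/2.$$

A *binade* is an interval $[2^e,2^{e+1}]$. For $2^e\le z<2^{e+1}$, let $h(z)=2^{e-p}$. The successor of a positive $v\in\mathbb F_p$ is $v^+=v+2h(v)$, and we call $[v,v^+]$ a *gap*. Each binade has $M$ gaps.

**Environments.** An *execution* places the summands $t_1,\dots,t_n$ on the leaves of an arbitrary binary tree. Each internal node adds the values of its children exactly and then rounds as the environment permits.

- $\mathrm{Near}(p)$: the summands are in $\mathbb F_p$, and every sum is rounded to a nearest element of $\mathbb F_p$, with arbitrary tie-breaking.
- $\mathrm{Even}(p)$: the same, with ties to even.
- $\mathrm{Mix}(P)$, where $P=\{p=p_1<\dots<p_K\}$: the summands are real. Every node, including the leaves, may undergo any finite, possibly empty sequence of roundings to nearest with precisions in $P$. This covers casts, fused multiply-add and exact accumulators.
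- $\mathrm{Min}(p)$: the summands are real, and every node is rounded at most once, to nearest, with any precision $r\ge p$.
- $\mathrm{Any}(p)$: the same, but each rounding may go up or down. This corresponds to the assumptions of [1].

**Optimal widening.** Let $\hat s$ be the computed result, $s=\sum t_i$, and $S=\sum|t_i|>0$. For a given environment, define

$$\Delta(n)=\sup\frac{|\hat s-s|}{S},\qquad G(n)=\sup_{t_1,\dots,t_n\ge0}\frac{\hat s}{S},$$

where both suprema range over inputs and executions. The interval (1) equals $[s-\Delta S,s+\Delta S]$, so **it is always sound if and only if $\Delta\ge\Delta(n)$**.

Padding with zeros shows that $G$ is nondecreasing. All executions can be rescaled by powers of two, which we use freely.

## 4 Sound Verification at Any Fan-In

**Assumptions.** The exponent range is unbounded until Section 4.4. All proofs are in the Appendix.

We start by relating the two quantities above. Let $S_+$ and $S_-$ be the total magnitudes of the positive and negative summands.

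**Lemma 1.** *In each environment, $-G(n)S_-\le\hat s\le G(n)S_+$, and $G(n)\le1+\Delta(n)\le\max\{G(n),2\}$.*

### 4.1 Bounding Sums in One Format

The main tool is a concave potential that is subadditive even after the rounding errors are included.

**Lemma 2.** *Let $0<\kappa\le\infty$ and $k(z)=\min\{h(z),\kappa\}$. Let $g:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, and suppose that its right derivative satisfies*

$$g'(z)\le\frac{g(k(z))}{2k(z)}\qquad(z>0). \tag{2}$$

*If the rounding errors $\varepsilon_j$ of an execution in $\mathrm{Near}(p)$ satisfy $|\varepsilon_j|\le\kappa$, then*

$$g\Big(S+\sum_j|\varepsilon_j|\Big)\le\sum_i g(|t_i|).$$

To find the best potential, let $N(z)=1$ and $m(z)=z$ for $0\le z\le2^p$. Extend both functions, linearly on each binade, by the recurrence

$$g(2^{e+1})=g(2^e)+M\,g(2^{e-p})\qquad(e\ge p). \tag{3}$$

Put $\varphi=m+N$. The amplifying construction produces the result $v$ from $N(v)$ summands whose exact sum is only $m(v)$.

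**Theorem 1.** *Let $p\ge2$, $n\ge2$, and $V_n=\{v\in\mathbb F_p: v>0,\ N(v/2)\le n\le N(v)\}$. In $\mathrm{Near}(p)$,*

$$\boxed{\,1+\Delta(n)=G(n)=\max_{v\in V_n}\frac{v}{\varphi(v)-n}\,}. \tag{4}$$

*The maximum occurs at the smallest or the largest element of $V_n$. It is attained by positive summands with ties rounded away from zero.*

*If $n-1=jM+r\le(p+1)M$ with $0\le r<M$, then*

$$\Delta(n)=\frac{w-1}{w+1},\qquad w=2^j(1+r\mu). \tag{5}$$

For $j=0$, Eq. (5) is the Lange–Rump constant $ru/(1+ru)$. For an example of nesting, take $p=2$ and round ties away from zero. Adding $4,1,1,2,2,4,4$ from left to right gives $32$, and adding $4,1,1$ gives $8$. These two results add up to $48$, although the ten summands total $24$.

To describe the growth, we define for $1<\lambda<2$

$$\alpha(\lambda)=\frac{\log(2/\lambda)}{\log\lambda}.$$

**Corollary 1.** *Let $\lambda_p\in(1,2)$ solve $\lambda^p(\lambda-1)=M$, and let $\alpha_p=\alpha(\lambda_p)$. Then $\frac1{p+2}<\alpha_p<\frac1{p+1}$. In $\mathrm{Near}(p)$, for all $n\ge1$,*

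$$0.42\,n^{\alpha_p}\le1+\Delta(n)\le1.19\,n^{\alpha_p}.$$

The upper bounds hold for every tie rule. Ties to even lower the exponent very slightly.

**Theorem 2.** *Let $p\ge6$, and let $\lambda\in(1,2)$ solve*

$$\lambda^p(\lambda-1)=\frac M2\Big(1+\frac1{1-\lambda^{-p}}\Big).$$

*In $\mathrm{Even}(p)$, $1+\Delta(n)=\Theta_p(n^{\alpha(\lambda)})$. Moreover, $0<\alpha_p-\alpha(\lambda)=O(\mu/p)$.*

### 4.2 Bounding Sums in Mixed Precision

With several formats, a summand can be doubled by a fine rounding and then doubled again by a coarse one.

Let $\Phi_\lambda$ be linear on each binade, with $\Phi_\lambda(2^e)=\lambda^e$ for $e\in\mathbb Z$ and $\Phi_\lambda(0)=0$. For $1<\lambda\le2$ it is increasing and concave, and $\Phi_\lambda(2z)=\lambda\Phi_\lambda(z)$. Put

$$b_j=2^{-p_j}-\sum_{i>j}2^{-p_i},$$

and let $c_j$ be $b_j$ rounded up to $\mathbb F_p$. For $0<b\le2^{-p_j}$, let $\lambda_j(b)\in(1,2)$ solve

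$$(\lambda-1)2^{j-p_j}=\Phi_\lambda(b). \tag{6}$$

The root exists and is unique: as $\lambda$ goes from $1$ to $2$, the left side increases from $0$ to $2^{j-p_j}$, and the right side decreases from $1$ to $b$. Finally, set

$$\overline\alpha=\max_j\alpha(\lambda_j(b_j)),\qquad \underline\alpha=\max_j\alpha(\lambda_j(c_j)).$$

**Theorem 3.** *In $\mathrm{Mix}(P)$, there is a constant $c_P>0$ such that*

$$c_P\,n^{\underline\alpha}\le G(n)\le(1+\mu)(2n)^{\overline\alpha}.$$

*The lower bound holds under every tie rule. The exponents satisfy $1+\overline\alpha\le(1+\mu)(1+\underline\alpha)$, and they coincide if all $b_j\in\mathbb F_p$. For fixed $K$ and $p\to\infty$, both are $(1+o(1))\max_j j/p_j$.*

If the list of formats is unknown, there is no polynomial bound.

**Theorem 4.** *Let $n\mu\ge1$ and $\ell=\sqrt{2n\mu}$. In $\mathrm{Min}(p)$, under every tie rule,*

$$\frac14\cdot\frac{2^\ell}{\ell}\le1+\Delta(n)\le34\cdot\frac{2^\ell}{\ell}.$$

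*In $\mathrm{Any}(p)$, we have $2^{(n-1)\mu}\le1+\Delta(n)\le6\cdot2^{n\mu}$.*

In particular, one cannot remove the fan-in restriction of [1] by substituting the unrestricted linear bound of [8, 9]. When arbitrary higher precisions are allowed, that bound is **unsound for large $n$, even if every operation rounds to nearest**.

### 4.3 Putting it together

For the three environments with real summands, let $\Delta^*=\Delta(n)$, which already includes the rounding of products. For $\mathrm{Near}(p)$ and $\mathrm{Even}(p)$, products are first rounded to nearest, and we let $\Delta^*=(1+u)(1+\Delta(n))-1$.

**Corollary 2.** *Consider a ReLU network with fan-in at most $n$, counting biases as connections. Every deployed execution is an exact evaluation of the network with each connection weight $\theta$ replaced by an element of $\theta[1-\Delta^*,1+\Delta^*]$. For every widening smaller than $\Delta(n)$, this fails for some single neuron with a linear output.*

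FPSoundIBP and FPSoundSymbolic propagate exactly these interval weights [1, Eqs. (5) and (7)]. With our upper bounds, they no longer need $n\mu<1$.

### 4.4 Underflow and Overflow

**Overflow.** By Lemma 1, every partial result lies in $[-G(n)S_-,G(n)S_+]$. If this interval fits the range of every format in use, no tree overflows.

**Underflow.** In one format with subnormal numbers, an addition with a subnormal result is exact [1, Lemma 4]. The upper bounds of Section 4.1 therefore hold with gradual underflow. Underflow in products or casts, and flush-to-zero arithmetic, need separate treatment.

## 5 Numerical Results

Table 1 evaluates Eq. (4) at the precision of bfloat16. The constant of [1] is undefined in every column.

Table 1: Sound widening constants for $\mathrm{Near}(8)$, rounded.

| $n$ | 128 | 1024 | 4096 | 65536 | $10^6$ |
|---|---|---|---|---|---|
| Unrestricted bound [9] | 0.494 | 3.98 | 15.9 | 255 | 3891 |
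| Optimal value | 0.332 | 0.992 | 1.075 | 1.830 | 3.013 |

For example, at $n=4096$ the extremal summands have exact sum $74520$ and computed sum $154624$.

The exponent is about $0.110$ for $p=8$, and about $0.083$ for $p=11$, the precision of binary16. When both precisions are available, Theorem 3 is exact. It gives $\lambda^{11}(\lambda-1)=2^9$ and an exponent of about $0.180$, which exceeds that of either format alone.

## 6 Conclusions and Limitations

We determined the optimal order-independent error bound for round-to-nearest summation at every length, and the growth of this bound under mixed precision. At large fan-in, the list of available formats is an essential part of the deployment specification.

The exact formula concerns the worst tie rule. For ties to even, we obtain the exact exponent but not the exact value at each $n$. For general $P$, the two exponents in Theorem 3 differ slightly. The lower bounds require a sufficient exponent range, and the one for $\mathrm{Min}(p)$ uses many consecutive precisions. Multi-term adders that truncate their operands [17] are outside our models.

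Finally, the optimal widening is still large: it is at least $1/3$ once $n\mu>1$. A tighter verifier must use more information about the summands or the permitted trees.

## References

[1] A. Szász, B. Bánhelyi, and M. Jelasity. Towards sound verification of deployed neural networks. *NeurIPS*, 2026.

[2] A. Szász, B. Bánhelyi, and M. Jelasity. No soundness in the real world: On the challenges of the verification of deployed neural networks. *ICML*, 2025.

[3] D. Zombori, B. Bánhelyi, T. Csendes, I. Megyeri, and M. Jelasity. Fooling a complete neural network verifier. *ICLR*, 2021.

[4] K. Jia and M. Rinard. Exploiting verified neural networks via floating point numerical error. *Static Analysis Symposium*, 2021.

[5] T. Murray. Lipschitz-based robustness certification under floating-point execution. arXiv:2603.13334, 2026.

[6] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, second edition, 2002.

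[7] S. M. Rump. Error estimation of floating-point summation and dot product. *BIT*, 52, 2012.

[8] C.-P. Jeannerod and S. M. Rump. Improved error bounds for inner products in floating-point arithmetic. *SIAM J. Matrix Anal. Appl.*, 34, 2013.

[9] C.-P. Jeannerod and S. M. Rump. On relative errors of floating-point operations: Optimal bounds and applications. *Math. Comp.*, 87, 2018.

[10] W. F. Mascarenhas. Floating point numbers are real numbers. arXiv:1605.09202, 2016.

[11] M. Lange and S. M. Rump. Sharp estimates for perturbation errors in summations. *Math. Comp.*, 88:349–368, 2019.

[12] E. Hallman and I. C. F. Ipsen. Precision-aware deterministic and probabilistic error bounds for floating point summation. arXiv:2203.15928, 2022.

[13] M.-Y. Kao and J. Wang. Linear-time approximation algorithms for computing numerical summation with provably small errors. *SIAM J. Comput.*, 29, 2000.

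[14] É. Martin-Dorel, G. Melquiond, and J.-M. Muller. Some issues related to double rounding. *BIT*, 53, 2013.

[15] M. Mikaitis and W. Woolfenden. Analysis and detection of stagnation in floating-point summation. arXiv:2610.10819, 2026.

[16] K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*. Wiley, 1990.

[17] M. Mikaitis. Monotonicity of multi-term floating-point adders. arXiv:2304.01407, 2023.

## A Proofs

### A.1 Signs and Potentials

**Proof of Lemma 1.** If $z\le z'$, then for every permitted rounding of $z$ there is a permitted rounding of $z'$, to the same format, that is at least as large. Hence we can replace the negative summands by zero without decreasing the result. This gives $\hat s\le G(n)S_+$, and therefore

$$\hat s-s\le(G(n)-1)S_++S_-\le\max\{G(n)-1,1\}\,S.$$

Negating all summands gives the opposite bounds. The inequality $G\le1+\Delta$ follows from the definitions. □

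**Proof of Lemma 2.** Define the *weight* of a node as the sum of all $|t_i|$ and $|\varepsilon_j|$ in its subtree. The weight bounds the magnitude of the node's value. Consider a node whose children have weights $a\ge b$, and whose own error has magnitude $\varepsilon$. It suffices to prove

$$g(a+b+\varepsilon)\le g(a)+g(b), \tag{7}$$

because these inequalities telescope over the tree.

Let $w$ be the magnitude of the exact sum at this node. Then $w\le a+b$ and $\varepsilon=\operatorname{dist}(w,\mathbb F_p)$. Both operands are in $\mathbb F_p$, so $\varepsilon\le b$. We may assume $b>0$.

First suppose that $\varepsilon\le k(a)$, and put $\sigma=g'(a)$. Eq. (2) and concavity give $2\varepsilon\sigma\le g(\varepsilon)$. The slopes of $g$ on $[\varepsilon,b]$ are at least $\sigma$. Therefore

$$g(a+b+\varepsilon)-g(a)\le2\varepsilon\sigma+(b-\varepsilon)\sigma\le g(\varepsilon)+\big(g(b)-g(\varepsilon)\big).$$

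This calculation proves (7) for all reals with $0\le\varepsilon\le b\le a$ and $\varepsilon\le k(a)$.

Otherwise $\varepsilon>h(a)$. Let $Q$ be the smallest power of two greater than $a$. Every number in $[0,Q]$ is within $h(a)$ of $\mathbb F_p$, so $Q<w\le a+b<2Q$. With $b'=a+b-Q$, it follows that $\varepsilon\le b'$ and $\varepsilon\le k(Q)$. The first case, applied to $(Q,b')$, gives

$$g(a+b+\varepsilon)\le g(Q)+g(b')\le g(a)+g(b).$$

The last step is concavity, since $b'\le b\le a\le Q$ and $Q+b'=a+b$. □

### A.2 Proof of Theorem 1

Write $\Gamma$ for the maximum in (4).

**The potential.** On the binade starting at $2^e$, for $e\ge p$, the slope of $\varphi$ is $\varphi(2^{e-p})/2^{e-p+1}$. For $e=p$ this equals $1$, so $\varphi(z)=1+z$ on $[0,2^{p+1}]$. By induction these slopes decrease, because $\varphi(z)/z$ decreases on any initial interval where $\varphi$ is concave. Thus $\varphi$ is concave and increasing, and $\varphi(z)\le1+z$.

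Condition (2) holds with $\kappa=\infty$. It is an equality for $z\ge2^p$, and for smaller $z$ it follows from $h(z)\le1/2$. Writing $Y=S+\sum_j|\varepsilon_j|$, we have

$$|\hat s-s|\le Y-S,\qquad \varphi(Y)\le S+n, \tag{8}$$

where the second inequality is Lemma 2. We also have

$$\varphi(2z)=2m(z)+N(z), \tag{9}$$

since both sides agree for $z\le2^p$, are linear on binades, and satisfy (3).

Let $y>2^p$ be the unique real number with $N(y)=n$. Then $V_n=\mathbb F_p\cap[y,2y]$. For any $c$, the concave function $\varphi(z)-n-cz$ is nonnegative on an interval whenever it is nonnegative at both ends. This shows that $\Gamma$ is attained at an end of $V_n$.

**The construction.** Start with a single leaf $v\in V_n$. Repeatedly take a largest leaf $z^+>2^p$ and split it into the children $z$ and $h(z)$. With ties rounded away from zero, their computed sum is $z^+$, so the root remains $v$.

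By (3), every split preserves the totals of $N$, $m$ and $\varphi$ over the leaves. The process therefore ends with exactly $N(v)$ leaves. A split of a leaf greater than $2^{p+1}$ also preserves the total of $N(\cdot/2)$. So all leaves are at most $2^{p+1}$ once there are $N(v/2)$ of them.

Stop at $n$ leaves. Each leaf then satisfies $\varphi(t_i)=1+t_i$, which gives $S=\varphi(v)-n$. Hence $G(n)\ge\Gamma$.

Conversely, rescale any execution with nonnegative summands so that $\hat s\in V_n$. Since $\hat s\le Y$, Eq. (8) gives $S\ge\varphi(\hat s)-n$. Thus $G(n)=\Gamma$.

It remains to prove $1+\Delta(n)\le\Gamma$, where the summands may have either sign. Put

$$B=2^{2p+1},\qquad H=h(B)=2^{p+1},\qquad n_0=(p+1)M+1.$$

On $[2^p,B]$, the function $N$ increases by one per gap, and $m(z)=z/2+M$. In particular, $N(B)=n_0$ and $N(H)=M+1$.

**Short sums: $n\le n_0$.** Here $y\in\mathbb F_p$. By (9), the concave function $\varphi(z)-n-z\,m(y)/y$ vanishes at $y$ and at $2y$. Rescale so that $Y\in[y,2y]$. Then (8) gives

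$$Y/S\le y/m(y)\le\Gamma.$$

Thus $1+\Delta(n)=\Gamma=y/m(y)$. Substituting $y=2^{p+j}(1+r\mu)$ proves (5).

**Long sums: $n\ge n_0+M+1$.** We have $N(B^+)=n_0+M+1$ and $\varphi(B^+)=\varphi(B)+H+1$. For $n=n_0+d$, this and (9) give

$$\varphi(B^+)-n=\frac{B^+}2+M+1-d,\qquad \varphi(2B)-n=B+2M-d. \tag{10}$$

Taking $d=M+1$ and $v=B^+$ shows that $G(n_0+M+1)\ge2$. Lemma 1 and the monotonicity of $G$ settle all long sums.

**The remaining range: $n=n_0+d$ with $1\le d\le M$.** The ends of $V_n$ are now $B^+$ and $2B$. Rescale so that $B<Y\le2B$. We show that $S/Y\ge1/\Gamma$. For $Y\ge B^+$, this follows from (8) and concavity. So assume $B<Y<B^+$.

*Case 1: every error has magnitude at most $H/2$.* Let $g(z)=\varphi(2z)/2$ on $[0,B]$, and continue $g$ beyond $B$ with its last slope, $(H+1)/(2H)$. Then $g$ satisfies Lemma 2 with $\kappa=H/2$. Also $g(z)\le z+1/2$, and (9) gives $g(B)=B/2+M+n_0/2$. Therefore

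$$S\ge g(Y)-\frac n2=\frac Y2+M-\frac d2+\frac{Y-B}{2H}\ge Y\Big(\frac12+\frac{M-d/2}{B}\Big),$$

where we used $1/(2H)=M/B$. By (10), the last factor equals $(\varphi(2B)-n)/(2B)\ge1/\Gamma$.

*Case 2: some node has an error of magnitude $\varepsilon>H/2$.* Let $a\ge b\ge\varepsilon$ be the weights of its children, and let $z=a+b+\varepsilon\le Y$ be its own weight. Its exact sum exceeds $B$ in magnitude, so $a+b\ge B+\varepsilon$. Since $z<B+2H$, we have $\varepsilon<H$.

The function $\psi(x)=\varphi(x)-x/2$ is concave and nondecreasing on $[0,2B]$, and $\psi(B^+)=\psi(B)+1$. Hence

$$\psi(a)+\psi(b)\ge\psi(a+b-\varepsilon)+\psi(\varepsilon)\ge\psi(B)+1+\varepsilon/2.$$

The slack in (7) at this node, with $g=\varphi$, is therefore

$$\psi(a)+\psi(b)-\varepsilon/2-\psi(z)\ge\psi(B^+)-\psi(Y).$$

Keeping this slack when we telescope improves (8) to $S+n\ge Y/2+\psi(B^+)$. By (10),

$$\frac SY\ge\frac12+\frac{M+1-d}{Y}\ge\frac{\varphi(B^+)-n}{B^+}\ge\frac1\Gamma.\qquad\square$$

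### A.3 Power Laws in One Format

**Lemma 3.** *Let $1<\lambda<2$, $\Phi=\Phi_\lambda$, and $\alpha=\alpha(\lambda)$.*

*(a) If $\Phi(\hat s)\le\sum_i\Phi(ct_i)$ for all executions with nonnegative summands, then $G(n)\le c(\lambda n)^\alpha$.*

*(b) Suppose that, for each integer $L\ge0$, at most $C\lambda^L$ summands in $[0,1]$ can produce a result of at least $2^L$. Then $G(n)=\Omega(n^\alpha)$.*

*Proof.* Note that $\lambda^\alpha=2/\lambda$. For (a), let $L=\lceil\log_\lambda n\rceil$. Concavity gives

$$\Phi(\hat s)\le n\Phi(cS/n)\le\lambda^L\Phi(cS/\lambda^L)=\Phi(cS\lambda^{\alpha L}),$$

and $\lambda^L\le\lambda n$. For (b), let $n\ge C$ and take the largest $L$ with $C\lambda^L\le n$. Then

$$G(n)\ge\frac{2^L}{C\lambda^L}\ge\frac1C\Big(\frac n{C\lambda}\Big)^\alpha.\qquad\square$$

**Proof of Corollary 1.** Put $\lambda=\lambda_p$ and $\rho=\lambda/2$, so that $\rho^p(2\rho-1)=1/2$. From $2\rho-1<\rho^2$ we get $\rho^{p+2}>1/2$, and in particular $\rho>2^{-1/4}$. In this range $2\rho-1>\rho^3$, so $\rho^{p+3}<1/2$. These two inequalities are the claimed bounds on $\alpha_p$. We also have $\lambda^{\alpha_p}=1/\rho<1.19$.

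The function $\Phi_\lambda$ satisfies (2) with equality for $\kappa=\infty$. Lemmas 2 and 3(a) give $G(n)\le1.19\,n^{\alpha_p}$.

For $0\le e\le p$, we have $N(2^e)\le\lambda^e$ and $m(2^e)\le2\lambda^e$, because $(2/\lambda)^p=2(\lambda-1)<2$. Eq. (3) extends both bounds to all $e\ge0$. Take $e=\lfloor\log_\lambda n\rfloor$ and split $2^e$ completely, as in Section A.2. This gives

$$G(n)\ge\frac{2^e}{m(2^e)}\ge\frac12\Big(\frac n\lambda\Big)^{\alpha_p}\ge0.42\,n^{\alpha_p}.$$

Finally, $1+\Delta(n)=G(n)$ by Theorem 1, the case $n=1$ being trivial. □

**Proof of Theorem 2.** The left side of the defining equation increases in $\lambda$, and the right side decreases. Comparing them at $\lambda_p$ and at $2$ places the root in $(\lambda_p,2)$. Put $A=1/(1-\lambda^{-p})$. Since $\lambda^p>M$, we have $(\lambda/\lambda_p)^p\le(1+A)/2\le1+\mu$. This proves the estimate for the exponents.

Let $\Phi=\Phi_\lambda$. For nonnegative $z\in\mathbb F_p$, define

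$$\chi(z)=\begin{cases}\Phi(z)+\frac{A-1}2\Phi(h(z))&\text{if the significand of }z\text{ is odd},\\ \Phi(z)&\text{otherwise.}\end{cases}$$

Write $h=h(z)$. The increment of $\Phi$ over $[z,z^+]$ is $(1+A)\Phi(h)/2$. So the increment of $\chi$ is $\Phi(h)$ for odd $z$, and $A\Phi(h)$ for even $z$. Powers of two are even, which gives $\chi(h)=\Phi(h)$ and $\chi(h^+)=(1+A\lambda^{-p})\Phi(h)=A\Phi(h)$. Thus

$$\chi(z^+)-\chi(z)=\begin{cases}\chi(h)&z\text{ odd},\\ \chi(h^+)&z\text{ even}.\end{cases} \tag{11}$$

*Lower bound.* Starting from $2^L$, split each leaf $z^+>1$ into $(z,h)$ if $z$ is odd, and into $(z,h^+)$ if $z$ is even. Each split evaluates to $z^+$ under ties to even, and it preserves the total of $\chi$. All leaves are at least $2^{-p}$, so there are at most $\lambda^{L+p}$ of them. Lemma 3(b) applies.

*Upper bound.* Let $c$ be the computed sum of $a\ge b>0$, and let $h=h(a)$. We claim that $\chi(c)\le\chi(a)+\chi(b)$.

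If $b<3h$, then $c\in\{a,a^+\}$. The value $a^+$ requires $b\ge h$, and it requires $b\ge h^+$ when $a$ is even. So (11) proves the claim.

If $b\ge3h$, let $\sigma=\Phi'(a)=(1+A)\Phi(h)/(4h)$. Since $a+b\le2a$, both the rounding error and $h(c)$ are at most $2h$. Hence

$$\chi(c)-\chi(a)\le\sigma(b+2h)+(A-1)\Phi(h),\qquad \chi(b)\ge\Phi(3h)+\sigma(b-3h).$$

It suffices that $(\lambda+\lambda^2)/2\ge(9A+1)/4$. For $p\ge6$, we have $\lambda>2^{7/8}$ and $A<38/37$. The left side then exceeds $2.58$, and the right side is below $2.57$.

Finally, $\Phi(z)\le\chi(z)\le\Phi((1+\mu)z)$. Lemmas 3(a) and 1 complete the proof. □

### A.4 Mixed Precision

**Lemma 4.** *Let $\Phi$ be concave and nondecreasing with $\Phi(0)=0$. Let $\chi\ge\Phi$, with equality at zero and at the powers of two. Suppose that $\chi(a+b)-\chi(a)\le\Phi(b)$ whenever $[a,a+b]$ lies in one binade. Then $\chi$ is subadditive on $[0,\infty)$.*

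*Proof.* Let $a\ge b>0$, and let $Q$ be the smallest power of two greater than $a$. If $a+b\le Q$, the hypothesis applies directly. Otherwise, put $b'=a+b-Q<Q$. The hypothesis and concavity give

$$\chi(a+b)\le\Phi(Q)+\Phi(b')\le\Phi(a)+\Phi(b)\le\chi(a)+\chi(b).\qquad\square$$

**Proof of Theorem 3.**

*Upper bound.* Let $\lambda=\min_j\lambda_j(b_j)$ and $\Phi=\Phi_\lambda$. Then

$$(\lambda-1)2^{j-p_j}\le\Phi(b_j)\qquad(1\le j\le K). \tag{12}$$

Let $d_k(z)=\lfloor2^kz\rfloor\bmod2$, and let $Z_j$ be the set of $z\ge0$ with $d_{p_i}(z)=0$ for all $i\ge j$. Writing $|\cdot|$ for Lebesgue measure, define $\chi(0)=0$ and

$$\chi(2^ez)=\lambda^e\Big(1+(\lambda-1)2^K\big|Z_1\cap[1,z]\big|\Big)\qquad(1\le z\le2).$$

This function is nondecreasing and equals $\Phi$ on $\mathbb F_p$. In $[1,2]$, a rounding to nearest with precision $p_i$ moves upward only across numbers with $d_{p_i}=1$. By scaling, *no permitted rounding increases $\chi$*.

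We next bound the measure of $Z_1$ in an interval. The set $Z_j$ has period $2^{1-p_j}$ and density $\rho_j=2^{j-1-K}$. We claim that the periodic function $D_j(z)=|Z_j\cap[0,z]|-\rho_jz$ satisfies

$$0\le D_j(z)\le2^{j-K-p_j}-\rho_jb_j. \tag{13}$$

Since $D_j$ is continuous and decreases off $Z_j$, it suffices to consider $z\in Z_j$ in the first period. The nonzero digits of such a $z$ have positions $k>p_j$ with $k\notin P$. Decomposing $[0,z)$ into dyadic intervals gives

$$D_j(z)=\sum_{k>p_j,\ k\notin P}d_k(z)\,2^{-k}\Big(2^{-\#\{i:\,p_i>k\}}-\rho_j\Big).$$

Every coefficient is positive. The supremum is approached by setting all these digits to one, so that $z\uparrow b_j$. In this limit, $[0,z]$ contains the full measure $2^{j-K-p_j}$ of one period of $Z_j$. This proves (13).

For $j=1$, Eq. (13) gives $\chi\ge\Phi$. Since $Z_1\subseteq Z_j$, it also shows that the increment of $\chi$ over a subinterval of $[1,2]$ of length $b$ is at most

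$$L_j(b)=(\lambda-1)\big(2^{j-p_j}+2^{j-1}(b-b_j)\big)\qquad(1\le j\le K).$$

The increment is also at most $L_{K+1}(b)=(\lambda-1)2^Kb$.

Put $b_{K+1}=0$. The $b_j$ are nonincreasing, and direct substitution with (12) gives

$$L_{j+1}(b_j)=L_j(b_j)=(\lambda-1)2^{j-p_j}\le\Phi(b_j).$$

By concavity, $L_{j+1}\le\Phi$ on $[b_{j+1},b_j]$. On $[b_1,1]$ we have $L_1\le\Phi$, because the slopes of $\Phi$ there are at least $\lambda-1$. So the increment is always at most $\Phi(b)$, and by scaling this holds in every binade.

Lemma 4 now shows that $\chi$ is subadditive. Therefore

$$\Phi(\hat s)\le\chi(\hat s)\le\sum_i\chi(t_i)\le\sum_i\Phi((1+\mu)t_i),$$

where the last step rounds each $t_i$ up to $\mathbb F_p$. Lemma 3(a) gives the upper bound.

*Lower bound.* Choose $j$ to minimize $\lambda=\lambda_j(c_j)$, and now put $\Phi=\Phi_\lambda$. Call $2^ez$ a *station* if $z\in[1,2)$ is a multiple of $2^{1-p_j}$ and $d_{p_i}(z)=0$ for all $i<j$. Every positive $v\in\mathbb F_p$ is a station, and $[v,v^+)$ contains $T=2^{p_j-j}/M$ stations.

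Let $R$ process the precisions $p_K,\dots,p_1$ in turn. At each one, it rounds to nearest with ties upward if this increases the value, and otherwise does nothing. The map $R$ is nondecreasing.

For a station $z\in[1,2)$, apply $R$ to $z+b_j$. The precisions $p_K,\dots,p_j$ each meet a midpoint, and together they produce $z+2^{1-p_j}$. Each remaining precision $p_i$ either finds $d_{p_i}=0$, or rounds up and clears all digits from position $p_i$ on. Hence $R(z+b_j)$ is a station greater than $z$.

Let $v\in\mathbb F_p\cap[2^e,2^{e+1})$. By scaling and monotonicity, one value at least $v$ and $T$ values at least $2^ec_j$ can produce a value at least $v^+$. By (6),

$$\Phi(v^+)=\Phi(v)+T\,\Phi(2^ec_j).$$

Starting from $2^L$, split the leaves greater than $1$ according to this identity. All leaves are at least $c_j$, so there are at most $\lambda^L/\Phi(c_j)$ of them. Lemma 3(b) applies.

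For another tie rule, add a tiny positive summand before each rounding. This cannot decrease the result, and it multiplies the number of leaves by at most $K+1$.

*The exponents.* We have $b_j\le c_j\le(1+\mu)b_j$, so $\lambda_j(c_j)\ge\lambda_j(b_j)$. The right side of (6) is concave in $b$ and decreasing in $\lambda$, which gives

$$\lambda_j(c_j)-1\le(1+\mu)(\lambda_j(b_j)-1).$$

Hence $\log\lambda_j(c_j)\le(1+\mu)\log\lambda_j(b_j)$. Since $1+\alpha(\lambda)=1/\log_2\lambda$, the comparison of the exponents follows.

For the asymptotics, take $b\in\{b_j,c_j\}$. Write $b=\beta2^{-p_j}$, where $2^{j-K}\le\beta\le1$, and $\lambda=\lambda_j(b)=2^{1-\delta}$. Since $\Phi_\lambda(z)/z$ decreases, (6) gives

$$\delta(p_j+\tau)=j-\log_2\beta+\log_2(\lambda-1)\qquad\text{for some }\tau\in[0,K].$$

Thus $\delta\le K/p_j$, so $\lambda\to2$ and

$$\alpha(\lambda)=(1+o(1))\,\frac{j-\log_2\beta}{p_j}.$$

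This is at least $(1+o(1))j/p_j$. Conversely, let $i$ be the largest index with $p_i\le p_j+\sqrt p$. Then $\beta\ge2^{j-i}-2^{1-\sqrt p}$ and $p_i=(1+o(1))p_j$. So $\alpha(\lambda)\le(1+o(1))i/p_i$. Taking the maximum over $j$ completes the proof. □

**Proof of Theorem 4.** Both claimed upper bounds exceed $2$, so by Lemma 1 it suffices to bound $G(n)$.

*A family of potentials.* Let $f$ be concave and nondecreasing, with $f(0)=0$ and $f(x)\le Cx$. Set $\chi(0)=0$. For $z$ in a gap $[v,v^+]$, define

$$\chi(z)=f(z-v)+\sum_{w\in\mathbb F_p,\ 0<w<v}f(w^+-w).$$

Then $\chi(z)\le Cz$. Let $\Phi$ interpolate $\chi$ linearly on each gap. Its slope on a gap of length $U$ is $f(U)/U$, so $\Phi$ is concave and $\Phi\le\chi$.

In a binade with gap length $U$, the derivative of $\chi$ is periodic and nonincreasing on each gap. A subinterval of length $b=kU+x$, with $0\le x<U$, therefore has increment at most $kf(U)+f(x)$. The gaps meeting $(0,x)$ have length at most $x$, and those meeting $(0,b)$ have length at most $U$. Consequently $\Phi(b)\ge f(x)+kf(U)$. By Lemma 4, $\chi$ is subadditive.

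Every permitted rounding stays within its gap. In particular, the rounded leaves total at most $(1+\mu)S\le3S/2$.

*Upper bound in $\mathrm{Min}(p)$.* Take $f(x)=\log_2(1+Mx)\le2Mx$. Rounding $z\in[v,v^+]$ to nearest at most doubles $z-v$, because $v$ belongs to every permitted format. So each rounding increases $\chi$ by at most $1$, and

$$\Phi(\hat s)\le n+3MS.$$

Each gap of the binade starting at $2^e$ contributes at least $e$. Hence $\Phi(2^L)\ge ML(L-1)/2$ for integers $L\ge0$. Rescale so that $\ell/6\le S<\ell/3$. If $2^L\le\hat s$, then $L(L-1)\le\ell^2+2\ell$, which gives $L\le\ell+3/2$. Thus $\hat s\le2^{\ell+5/2}$ and $\hat s/S\le34\cdot2^\ell/\ell$.

*Lower bound in $\mathrm{Min}(p)$.* Start from $1$. To cross a gap in the binade starting at $2^e$, first add $\mu$, which is exact in precision $p+e$. Then add $e$ tiny positive summands, rounding with the precisions $p+e-1,\dots,p$. Each of these roundings doubles the offset, and no tie occurs.

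Reaching $2^L$ in this way takes $1+ML(L+1)/2$ summands, whose total is arbitrarily close to $1+L$. For $L=\lfloor\ell\rfloor-1$, their number is at most $n$. So $G(n)\ge2^{\ell-2}/\ell$.

*The environment $\mathrm{Any}(p)$.* Take $f(x)=\min\{Mx,1\}$. Every rounding again increases $\chi$ by at most $1$, so $\Phi(\hat s)\le n+3MS/2$. Here $\Phi(2^L)=M(L+1)$ for integers $L\ge0$. Rescale so that $1/3\le S<2/3$. Then $2^L\le\hat s$ implies $L\le n\mu$, and hence $\hat s/S\le6\cdot2^{n\mu}$.

For the lower bound, add $n-1$ tiny positive summands to $1$, always rounding up to $\mathbb F_p$. Write $n-1=jM+r$ with $0\le r<M$. The result is $2^j(1+r\mu)\ge2^{(n-1)\mu}$, while $S$ is arbitrarily close to $1$. □

### A.5 Proof of Corollary 2

At a neuron with computed inputs $\hat x_i$, put $t_i=\theta_i\hat x_i$. We have $|\hat s-s|\le\Delta^*S$. For real summands, this is the definition of $\Delta(n)$. In one format, rounding the products contributes at most $uS$, and adding the rounded products contributes at most $\Delta(n)(1+u)S$.

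If $S=0$, no weight needs to change. Otherwise, let $\delta=(\hat s-s)/S$. Then

$$\hat s=\sum_i\theta_i\big(1+\delta\operatorname{sign}t_i\big)\hat x_i,\qquad|\delta|\le\Delta^*.$$

ReLU is computed exactly, so the first claim follows neuron by neuron.

For a widening $\Delta<\Delta(n)$, choose summands and an execution with $|\hat s-s|>\Delta S$. Use the summands as the weights of a neuron whose inputs all equal $1$. Its deployed output lies outside the interval (1). □
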